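# Melting of an orientation wheel

Claude

*Autonomous unpublished manuscript*

### — Branch points of random holomorphic coverings of a disc —

**ABSTRACT**

Yamagishi modelled a hypercolumn with $N$ orientation modules as an $N$-sheeted holomorphic covering of a retinal patch, and assumed that the branch points gather into orientation wheels. We ask whether the energy of the model does gather them. We take both regions to be discs, map centre to centre, and keep only the retinotopic energy $\int|B'|^4$. The single wheel $B=z^N$ is then the unique ground state. At inverse temperature $\beta\ge1$, with flat measure on the branch points, the partition function is $\beta^{-\sqrt{2N}+O(1)}e^{O(\sqrt N\log^2N)}$. If $\log\beta/\sqrt N\to\tau$, the branch points uniformly fill the disc of radius $e^{-\tau/\sqrt8}$. With flat measure on the branch values and $\log\beta/N\to\tau$, they instead form a ring of radius $e^{-\tau/2}$. In both ensembles their retinal images collapse to one point for every $\beta\ge1$.

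## 1 Introduction

In the primary visual cortex, iso-orientation domains meet at points called orientation wheels. Yamagishi (1996, referred to as Y) proposed a topological explanation within a Kohonen model. A hypercolumn carries $N$ copies of one retinal patch, the map from cortex to retina is holomorphic, and the Riemann–Hurwitz formula forces branch points. Counting coverings, Y concludes that one or two wheels dominate for large $N$, without fine-tuning.

Topology does not say where the branch points are. The count in Y (§4.2) drops the dependence of the Boltzmann factor on their positions. It then assumes that all branch points belonging to one boundary cycle make up one wheel. We restore that dependence and test the assumption in the sector that Y identifies with a single wheel.

The model is defined in §2. In §3 we find the exact minimum of $\int|B'|^p$ over Blaschke products of degree $N$, for every $p>2$. The closest result we know is due to Baranov *et al.* (2026, Theorem 1.3). It gives the order $N^{p-1}$ of this minimum, without the constant or the minimizer. Their Theorem 1.1 solves the corresponding problem for the Bloch norm exactly.

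Our main results, in §4, concern positive temperature. We estimate the partition function uniformly in $N$ and $\beta$, and determine the limiting distribution of the branch points. They meet at the centre of the hypercolumn only when $\log\beta\gg\sqrt N$ or $\log\beta\gg N$, according to the measure used.

Ancona (2019) proved equidistribution of critical points for random coverings of the sphere, under a Fubini–Study measure with no energy. For fixed $N$ and $\beta\to\infty$, the exponent of our first partition function is a log canonical threshold. Related thresholds were computed by Aoyagi and Watanabe (2005), where square-root growth already appears, and by Chen *et al.* (2024). Such formulas give neither uniformity in $N$ nor the positions of the points, and we do not use them. The limits of our analysis are collected in §5.

## 2 Definition of the two ensembles

Put $n=N-1$. Let $m$ be area measure divided by $\pi$, and let $\langle\cdot\rangle$ be the mean over the unit circle $\mathbb T$. The letter $C$ denotes absolute constants, which may change from line to line. For a polynomial, $\|\cdot\|$ is the sum of the moduli of the coefficients. We write $\Delta$ for a Vandermonde determinant.

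Both the hypercolumn and the retinal patch are the unit disc $\mathbb D$. A holomorphic $N$-sheeted covering is then a Blaschke product. We send centre to centre and fix the rotation of the retina by writing
$$B=\frac{zP}{P^*},\qquad P=\prod_{j=1}^n(z-b_j)=z^n+\sum_{k=1}^na_kz^{n-k},\qquad P^*=1+\sum_{k=1}^n\bar a_kz^k, \tag{1}$$
with $b_j\in\mathbb D$. The map $B$ has $n$ *branch points* $z_i\in\mathbb D$, with *branch values* $v_i=B(z_i)$. Any $n$ points of $\mathbb D$, with repetitions allowed, are the branch points of exactly one map (1) (Heins, 1962; Zakeri, 1998).

The retinotopic energy density in Y (§3.2) is the absolute Jacobian times the squared gradient. For a holomorphic map this is $2|B'|^4$. We therefore set
$$\mathcal E=\int_{\mathbb D}|B'|^4\,dm,\qquad \mathcal E_0=\frac{N^4}{2N-1},\qquad G=\mathcal E-\mathcal E_0 .$$
The energy in Y has a second term, supported on the walls between modules and defined only after regularization. We omit it.

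The integration over positions in Y can be read on either surface, so we consider two probability measures on the maps (1).

* **Cortical ensemble.** The $z_i$ are independent and uniform in $\mathbb D$.
* **Retinal ensemble.** The $v_i$ are independent and uniform in $\mathbb D$, and $B$ is uniform among the maps with these branch values.

For distinct nonzero $v_i$ there are $N^n$ such maps. Indeed, there are $N^{N-2}$ coverings with a marked point over $0$ (Hurwitz, 1891; see Lando and Zvonkin, 2004), and each has $N$ normal forms (1). With suitable cuts, each covering has monodromy $(12),(23),\dots,(N-1\ N)$. So the restriction in Y to neighbouring transpositions excludes none of them when the cuts are free.

Let $Z_c$ and $Z_r$ be the means of $e^{-\beta G}$ in the two ensembles. Here $\beta$ is proportional to the coupling $1/\lambda$ of Y. We allow $\beta\geq1$ to depend on $N$, and put $L=\log\beta$. "With high probability" means with probability tending to $1$ as $N\to\infty$ under the Gibbs measure, which has density $e^{-\beta G}/Z$.

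## 3 Role of the energy

### 3.1 The ground state

On $\mathbb T$ we have
$$|B'|=\frac{zB'}B=1+\sum_j\frac{1-|b_j|^2}{|z-b_j|^2}. \tag{2}$$
Thus $u=|B'|/N$ is a probability density, as it is for any Blaschke product of degree $N$. Put $H=\langle u\log u\rangle\ge0$.

**Theorem 1.** *Let $p>2$. Every Blaschke product of degree $N$ satisfies*
$$\int_{\mathbb D}|B'|^p\,dm\ge\frac{2N^p}{p(N-1)+2},$$
*with equality exactly for $B=e^{i\theta}z^N$. Moreover,*
$$\mathcal E\ge e^{2H}\Big(\mathcal E_0+\frac{N^2}4\sum_i|v_i|^4\Big). \tag{3}$$

*Proof.* The function $D(w)=\prod_{B(z)=w}B'(z)$ is holomorphic near $\overline{\mathbb D}$. Its zeros there are the $v_i$, with multiplicity. Also
$$\langle\log|D|\rangle=\langle|B'|\log|B'|\rangle=N\log N+NH .$$
By Jensen's formula, the mean of $\log|D|$ over $|w|=t<1$ is this number plus $\sum_i\log\max(t,|v_i|)$.

Change variables to $w=B(z)$. Apply the arithmetic–geometric mean inequality, first over the sheets and then over each circle:
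$$\int|B'|^pdm\ge N\int|D|^{\frac{p-2}N}dm\ge N^{p-1}e^{(p-2)H}\int_0^1\prod_i\max(t,|v_i|)^{\frac{p-2}N}\,2t\,dt .$$
Replacing each maximum by $t$ gives the first claim, and $z^N$ attains the bound. Equality forces $H=0$. Then $zB'/B=N$ on $\mathbb T$, so $B=e^{i\theta}z^N$.

For $p=4$ the product is at least $t^{2n/N}+\frac2Nt^2\sum_i\log^+(|v_i|/t)$. Integrating this gives (3). ∎

### 3.2 Excitation energy and power sums

Write
$$Q=\prod_i(z-z_i)=z^n+Y,\qquad p_k=\sum_iz_i^k,\qquad \rho=\max_{1\le k\le n}|p_k|,\qquad \alpha=\sum_k|a_k| .$$
The following lemma turns the model into a gas of points constrained by its power sums.

**Lemma 1.**

*(a) For all $k\ge1$, $|p_k|^2\le2(k+1)^2G/N$. In particular, $\rho^2\le2NG$.*

*(b) If $\rho\le1$, then $\|Y\|\le N\rho$. If $\rho\le1/(12N^3)$, then $\alpha\le2N^2\rho$.*

*(c) If $\alpha\le1/2$, then $G\le CN^4\alpha^2$.*

*Proof.* (a) We have $B'=U/P^{*2}$, where $U=(zP)'P^*-zP(P^*)'$. On $\mathbb T$, $z^{-n}U=|B'||P|^2>0$, so the zeros of $U$ are symmetric in $\mathbb T$. Hence $|B'|$ is a constant multiple of $|Q|^2/|P|^2$ there. Comparing Fourier coefficients with (2) gives
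$$p_k=\big\langle z^k\,(|B'|-k\log|B'|)\big\rangle .$$
This is a Fourier form of the boundary Liouville equation (cf. Da Lio *et al.*, 2015).

Since $|B'|\ge1$ and $\log$ is $1$-Lipschitz on $[1,\infty)$, we get $|p_k|\le(k+1)N\langle|u-1|\rangle$. Pinsker's inequality and (3) give
$$\langle|u-1|\rangle^2\le2H\le G/\mathcal E_0\le2G/N^3 .$$

(b) Newton's identities show inductively that each coefficient of $Y$ has modulus at most $\rho$. This proves the first claim.

For the second, put $y=\|Y\|\le1/(12N^2)$. Consider trial polynomials $P=z^n+A$ and $P^*=1+A^*$, with $\deg A<n$. The condition $Q\mid U$ reads
$$(zA)'=NY+\big[(A-Y)\,z(A^*)'-((zA)'-NY)A^*\big]\bmod Q .$$
Reduction modulo $Q$ does not increase the norm, because $y\le1$. Neither does the inverse of $A\mapsto(zA)'$. On the ball $\|A\|\le2Ny$, the right side has norm at most $Ny+12N^3y^2\le2Ny$. Brouwer's theorem therefore gives a solution in this ball.

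As $2Ny<1$, the solution has all zeros of $P$ in $\mathbb D$. It defines a map (1) with branch points $z_i$, which is $B$ by Heins' theorem.

(c) Put $g=B'-Nz^n$. Differentiating $B-z^N=z(P-z^nP^*)/P^*$ gives $|g|\le12N\alpha$ on $\mathbb D$. Hence
$$|B'|^4\le N^4|z|^{4n}+4N^3|z|^{2n}\operatorname{Re}(\bar z^ng)+CN^4\alpha^2 .$$
The first term integrates to $\mathcal E_0$. The second integrates to a positive multiple of $\operatorname{Re}\langle\bar z^NB\rangle-1$, which is at most $0$. ∎

## 4 Partition function

From now on $N$ is larger than an absolute constant. Let $\mu_N=\frac1n\sum_i\delta_{z_i}$. Limits are in Gibbs probability, and measures converge weakly. The uniform measure on a disc or circle of radius $0$ means $\delta_0$.

**Theorem 2 (cortical ensemble).** *For all $\beta\ge1$,*
$$-\sqrt{2n}\,L-C\sqrt n\log^2n\ \le\ \log Z_c\ \le\ -(\sqrt{2n}-3)L+C\sqrt n\log n .$$
*Suppose that $L/\sqrt N\to\tau\in[0,\infty]$, and put $r=e^{-\tau/\sqrt8}$. Then $\mu_N$ tends to the uniform measure on the disc $|z|\le r$, and $\max_i|z_i|\to r$.*

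**Theorem 3 (retinal ensemble).** *Uniformly for $\beta\ge1$,*
$$\log Z_r=-\big(\tfrac32N-1\big)L+O(N\log N).$$
*Suppose that $L/N\to\tau\in[0,\infty]$, and put $r=e^{-\tau/2}$. Then $\mu_N$ tends to the uniform measure on the circle $|z|=r$, and $\max_i|z_i|\to r$.*

**Corollary.** *In either ensemble and for any $\beta\ge1$, with high probability $\sum_i|v_i|^4\le C(\log N)/N$.*

The corollary needs only the two lower bounds on $Z$. The event $\beta G>\log(N/Z)$ has Gibbs probability at most $1/N$. Thus, with high probability,
$$G\le CN(L+\log N)e^{-L},\qquad \rho^2\le CN^2(L+\log N)e^{-L}. \tag{4}$$
Now apply (3).

A rough count explains the constants in Theorem 2. Confining the points to radius $s$ costs a factor $s^{2n}$. It makes $p_k$ negligible for $k>K$, where $s^{2K}=1/\beta$. Tuning the first $K$ power sums costs about $s^{K^2}$ more. The product is $\beta^{-(n/K+K/2)}$, which is largest at $K=\sqrt{2n}$. Sections 4.1–4.3 give the proof, and §4.4 proves Theorem 3.

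### 4.1 Construction of low-energy coverings

Put $\eta=n^{-1/2}$, $K=\lceil\sqrt{2n}\rceil$ and $M=\lceil C_0\sqrt n\log n\rceil$, with $C_0$ a large constant. Define $s$ by $s^K=\beta^{-1/2}N^{-6}$. We choose the points in three groups and then shrink the configuration.

*The bulk.* Take $n-M-K$ independent uniform points $w_i$ in $(1-\eta)\mathbb D$, and put
$$X(\zeta)=\sum_i\Big(\frac{1-|w_i|^2}{|\zeta-w_i|^2}-1\Big),\qquad\zeta\in\mathbb T .$$
The summands are centred, are bounded by $2\sqrt n$, and have variance at most $C\log n$. Also $|X'|\le Cn^2$. Apply Bernstein's inequality at $n^2$ equally spaced points. For large $C_0$, it shows that $\max|X|<M$ with probability at least $1/2$. We keep these bulks.

*Coarse correction.* The density $M-X$ is positive and has mean $M$. Cut $\mathbb T$ into $M$ arcs of unit mass for this density, with initial points $\zeta_j$. Take any points $u_j$ with $|u_j-\zeta_j|\le n^{-2}$, and put
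$$\Pi(x)=\prod_i(1-w_ix)\prod_j(1-u_jx),\qquad|x|\le1-\eta .$$
Poisson's formula gives
$$\sum_i\log(1-w_ix)=-\big\langle(M-X(\zeta))\log(1-\zeta x)\big\rangle .$$
Compare the right side with $-\sum_j\log(1-\zeta_jx)$, one arc at a time. The difference is at most the total variation of $\log(1-\zeta x)$ on $\mathbb T$, which is $O(\log n)$. Replacing $\zeta_j$ by $u_j$ adds $o(1)$. Hence $|\log\Pi|\le C\log n$. This equal-mass discretization is standard in potential theory (e.g. Totik, 1994).

*Exact correction.* Let $\xi\in\mathbb C^K$ satisfy $|\xi_k|\le s^{K-k}$, and put
$$F(x)=\Pi(x)^{-1}\exp\Big(-\sum_{k\le K}\xi_kx^k/k\Big).$$
Then $n^{-C_1}\le|F|\le n^{C_1}$ on $|x|\le1-\eta$, for an absolute constant $C_1$. Factor the Taylor polynomial of $F$ of order $K$ as $\prod_{j\le K}(1-y_jx)$. The first $K$ power sums of the full configuration $(w,u,y)$ are then exactly the $\xi_k$.

Put $\gamma=(2C_1+1)(\log n)/K$. On $|x|\le(1-\eta)e^{-\gamma}$, the Taylor remainder is at most $n^{C_1}e^{-\gamma K}/\gamma<n^{-C_1}$. So the Taylor polynomial has no zero there. Thus all $n$ points have modulus at most
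$$\Gamma=e^\gamma/(1-\eta)\le e^{C(\log n)/\sqrt n}.$$

For fixed $w$ and $u$, the map $y\mapsto(p_1,\dots,p_K)$ is generically $K!$-to-one onto $\mathbb C^K$. Its real Jacobian is $K!^2|\Delta(y)|^2$. On our set, Hadamard's inequality gives $|\Delta(y)|^2\le K^K\Gamma^{K(K-1)}$. The admissible $y$ therefore have measure at least $s^{K(K-1)}e^{-C\sqrt n\log n}$.

Now multiply all points by $s/\Gamma$. The resulting subset of $\mathbb D^n$ has measure at least
$$\tfrac12(1-\eta)^{2n}\,n^{-4M}\,s^{K(K-1)}e^{-C\sqrt n\log n}\,(s/\Gamma)^{2n}\ \ge\ (s^K)^{2\sqrt{2n}}e^{-C\sqrt n\log^2n}.$$
On this set $|p_k|\le s^K$ for $k\le K$, and $|p_k|\le ns^K$ for $k>K$. Lemma 1(b,c) gives $\beta G\le1$. The lower bound on $Z_c$ follows.

### 4.2 Lemniscates and the upper bound

For a monic polynomial $T$ of degree $j\ge1$, put $\Lambda(T,s)=\{|T|\le s^j\}$.

**Lemma 2.** *The set $\Lambda=\Lambda(T,s)$ satisfies $m(\Lambda)\le s^2$. Some disc $D$ of radius $s$ satisfies $m(\Lambda\triangle D)\le6s\sqrt{s^2-m(\Lambda)}$.*

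The inequality is due to Pólya (1928), and its stability to Hansen and Nadirashvili (1994). We include a short proof using the Cauchy transform, in the manner of Ahlfors and Beurling (1950).

*Proof.* Scale so that $s=1$, and put $A=m(\Lambda)$. The function $f(z)=\int_\Lambda(z-w)^{-1}dm(w)$ is continuous. Outside $\Lambda$, the function $Tf^j$ is holomorphic, with value $A^j$ at infinity. So $|f(z_0)|\ge A$ at some $z_0\in\partial\Lambda$.

For a suitable $\theta$, the function $\phi(w)=\operatorname{Re}[e^{i\theta}/(z_0-w)]$ therefore has $\int_\Lambda\phi\,dm\ge A$. The set $\{\phi>t\}$ is a disc of radius $1/(2t)$. With $D=\{\phi>1/2\}$,
$$\int_{\Lambda\triangle D}|\phi-\tfrac12|\,dm=\int_D(\phi-\tfrac12)\,dm-\int_\Lambda(\phi-\tfrac12)\,dm\le\frac{1-A}2 .$$
Hence $A\le1$. For $0<t\le1/4$ we have $m\{|\phi-\frac12|\le t\}\le15t$, so $m(\Lambda\triangle D)\le15t+(1-A)/(2t)$. Let $t\to\sqrt{1-A}/4$. ∎

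Fix $2\le K\le2\sqrt n$ and $0<s\le1$. Let $\mathcal P_K$ be the set of monic polynomials of degree between $1$ and $K-1$ with all zeros in $\overline{\mathbb D}$.

**Lemma 3.** *There is a family $\mathcal F(K,s)$ of at most $(Cn^4/s^2)^K$ compact subsets of $2\overline{\mathbb D}$, each of measure at most $e^{3/n}s^2$, with the following property. For every $T\in\mathcal P_K$, some member $S$ satisfies*
$$\Lambda(T,s)\subset S,\qquad m\big(S\setminus\Lambda(T,(1+\tfrac1n)s)\big)\le s^2/n .$$

*Proof.* Cover $\overline{\mathbb D}$ by $Cn^4/s^2$ closed subsets of diameter at most $s/(2n^2)$. For each list of fewer than $K$ of these cells, let $S$ be the union of the sets $\Lambda(T,s)$ whose zeros lie in the listed cells.

Fix one such $T$, and let $z\in S$ be at distance at least $s/n$ from its zeros. If $b$ is one of these zeros and $b'$ lies in the same cell, then $|z-b|\le(1+\frac1n)|z-b'|$. Thus $z\in\Lambda(T,(1+\frac1n)s)$. The excluded discs have total measure at most $s^2/n$. Lemma 2 now bounds $m(S)$. ∎

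For a configuration of branch points, define
$$t_K=\min_{T\in\mathcal P_K}\max_i|T(z_i)|^{1/\deg T}.$$
Almost everywhere, $0<t_K<1$. Write $Z_c[\mathcal A]=\int_{\mathcal A}e^{-\beta G}dm^n$.

**Lemma 4.** *Let $\mathcal A\subset\mathbb D^n$ and $\mathcal A'\subset\mathbb C^{n-K}$ be measurable. Suppose that deleting any $K$ coordinates from a point of $\mathcal A$ gives a point of $\mathcal A'$. Then*
$$Z_c[\mathcal A\cap\{t_K\ge s\}]\le(2N^3/\beta)^Ks^{-K(K-1)}\,m^{n-K}(\mathcal A').$$

*Proof.* Suppose $t_K\ge s$, and select points greedily, as for Leja points. Once $j$ points are selected, with $1\le j<K$, some further point has product of distances to them at least $s^j$. We obtain $K$ points with $|\Delta|^2\ge s^{K(K-1)}$. Their indices can be chosen in at most $N^K$ ways.

By Lemma 1(a), $\beta G\ge b\sum_{k\le K}|p_k|^2$ with $b=\beta/(2N^2)$. Fix the other $n-K$ points. The change of variables used in §4.1 gives
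$$\int_{\mathbb C^K}|\Delta|^2e^{-b\sum_{k\le K}|p_k|^2}dm^K=b^{-K}/K! .$$
Integrating the other points over $\mathcal A'$ proves the claim. ∎

Apply this with $\mathcal A=\{t_K\le s\}$ and $\mathcal A'=\bigcup_{S\in\mathcal F(K,s)}S^{n-K}$. We obtain
$$Z_c[e^{-1/n}s\le t_K\le s]\le e^{C\sqrt n\log n}\beta^{-K}s^{\vartheta},\qquad\vartheta=2n-K(K+3). \tag{5}$$
Summing over adjacent intervals gives a geometric series, at the cost of a factor $O(n)$. So, with a larger $C$, the right side of (5) also bounds

* $Z_c[t_K\le s]$ when $\vartheta\ge1$;
* $Z_c[t_K\ge s]$ when $\vartheta\le-1$.

For $K=\lfloor\sqrt{2n}\rfloor-2$ we have $\vartheta\ge1$. Taking $s=1$ gives the upper bound in Theorem 2.

### 4.3 Most probable configurations

If $\tau=0$, then $Z_c=e^{-o(n)}$. For independent uniform points, a fixed deviation of $\mu_N$ from $m|_{\mathbb D}$ has exponentially small probability. Since $G\ge0$, this settles the case $\tau=0$.

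Let $\tau>0$ and put $\ell=L/\sqrt{8n}$. Then $\log Z_c=-(4+o(1))n\ell$. By (4), with high probability,
$$\rho\le e^{-(1-o(1))\ell\sqrt{2n}}. \tag{6}$$

*The size.* Fix $0<\delta\le1/4$, and put
$$K_\pm=\lfloor(1\pm\delta)\sqrt{2n}\rfloor,\qquad s_\pm=e^{-(1\mp\delta)\ell}.$$
The two bounds following (5) give
$$\log Z_c[t_{K_+}\ge s_+]\le-(4+2\delta^2+2\delta^3-o(1))n\ell,$$
$$\log Z_c[t_{K_-}\le s_-]\le-(4+2\delta^2-2\delta^3-o(1))n\ell .$$
Hence $t_{K_+}<s_+$ and $t_{K_-}>s_-$ with high probability.

*The shape, for $\tau<\infty$.* Fix $0<\epsilon<1$ and a continuous $\phi:\mathbb C\to[-1,1]$. Let $\mathcal A$ be the event that all $z_i$ lie in some $S\in\mathcal F(K_+,s_+)$ for which
$$m(S)\le(1-\epsilon)s_+^2\qquad\text{or}\qquad\Big|\int\phi\,d\mu_N-\frac1{m(S)}\int_S\phi\,dm\Big|\ge\epsilon .$$
After deleting $K_-$ points, the same condition holds with $\epsilon/2$ in the second alternative. Call this event $\mathcal A'$. The family has $e^{o(n)}$ members, so Hoeffding's inequality gives
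$$m^{n-K_-}(\mathcal A')\le s_+^{2n}e^{-\epsilon^2n/8+o(n)} .$$
Lemma 4, applied with $K_-$ and $s_-$, now yields
$$\log Z_c[\mathcal A\cap\{t_{K_-}\ge s_-\}]\le-4n\ell+4\delta n\ell-\epsilon^2n/8+o(n).$$
For $\delta$ small in terms of $\epsilon$ and $\tau$, the Gibbs probability of $\mathcal A$ therefore tends to $0$.

Let $\epsilon$ and $\delta$ tend to $0$ slowly, using a countable dense set of test functions on $2\overline{\mathbb D}$. We obtain events of probability tending to $1$ on which (6) holds and which have the following property. For every sequence of configurations in these events, there are $K=(1+o(1))\sqrt{2n}$, $T\in\mathcal P_K$, $s\to r$ and sets $S$ such that:

* all $z_i$ lie in $\Lambda(T,s)$;
* $m(S\setminus\Lambda(T,s))\to0$ and $\liminf m(S)\ge r^2$;
* $\mu_N$ minus the uniform measure on $S$ tends weakly to $0$.

By Lemma 2, both $S$ and $\Lambda(T,s)$ differ by $o(1)$ in measure from a disc of radius $r$. Its centre tends to $0$, because $p_1/n\to0$. This proves the convergence of $\mu_N$, and also
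$$m(\Lambda(T,s)\triangle r\mathbb D)\to0. \tag{7}$$

*The potential of $T$, for $\tau<\infty$.* Let $\nu$ be a subsequential limit of the normalized zero-counting measures of $T$, and put $g(z)=\int\log|z-b|\,d\nu(b)$. The potentials converge in $L^1_{\rm loc}$, so (7) gives $g\le\log r$ almost everywhere in $r\mathbb D$.

The restriction of $g$ to $|z|=R$ depends continuously on $R$ in $L^1(d\theta)$. Hence $g\le\log r$ almost everywhere on $|z|=r$. But its mean there is $\int\log\max(r,|b|)\,d\nu\ge\log r$. So $\nu$ is supported in $r\overline{\mathbb D}$, and $g=\log r$ almost everywhere on that circle. Taking Fourier coefficients gives $\int b^kd\nu=0$ for $k\ge1$. Thus $g=\log|z|$ for $|z|>r$.

*The outermost point.* Fix $r<R_0<R_1<R_2<1$. For any $l$ points $b\in\overline{\mathbb D}$, the nonnegative function $-\sum_b\log\big|R-|b|\big|$ has integral $O(l)$ over $[R_1,R_2]$. By Markov's inequality,
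$$\prod_b\big|R-|b|\big|\ge\kappa^l$$
on at least half of this interval, where $\kappa>0$ depends only on $R_1,R_2$. We can also require $\big|R-|z_i|\big|\ge n^{-2}$ for all $i$.

For $\tau<\infty$, choose $R$ in this way for the zeros of $T$ outside $R_0\overline{\mathbb D}$. By the previous step these form a vanishing fraction of the zeros. The others contribute $\log|z|+o(1)$ to the normalized potential, uniformly on $R_1\le|z|\le1$.

Let $W=\sum_lc_lz^l$ be a power of $T$ of degree $d\in[K/2,K]$. Then
$$\min_{|z|=R}|W|\ge(R_1-o(1))^d,\qquad\max_{\mathbb T}|W|\le(1+o(1))^d,\qquad|W(z_i)|\le s^d .$$
The mean of $h(\zeta)=\sum_iz_i/(\zeta-z_i)$ over $|\zeta|=R$ equals $-\#\{i:|z_i|>R\}$. Moreover,
$$W(\zeta)h(\zeta)=\sum_{l\le d}c_l\sum_{k=1}^lp_k\zeta^{l-k}+\sum_i\frac{z_iW(z_i)}{\zeta-z_i}.$$
Consequently
$$\#\{i:|z_i|>R\}\le\frac{n^2\rho\max_{\mathbb T}|W|+n^3s^d}{\min_{|z|=R}|W|}. \tag{8}$$
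By (6), $\rho\le(r+o(1))^d$. The right side of (8) is thus at most $2n^3(r/R_1+o(1))^d$, which tends to $0$. The left side is an integer, so it eventually vanishes. Since $R_2>r$ is arbitrary and $\mu_N$ converges, $\max|z_i|\to r$.

For $\tau=\infty$, take $\delta=1/4$, $K=K_+$ and $s=s_+\to0$, and let $T$ attain $t_K$. Choose $R$ as above for all the zeros of $T$. Then $|W|\ge\kappa^d$ on $|z|=R$, while $|W|\le2^d$ on $\mathbb T$ and $\rho^{1/d}\to0$. The right side of (8) again tends to $0$, now for arbitrarily small $R_2$. Theorem 2 is proved. ∎

### 4.4 Summation over monodromies

We turn to the retinal ensemble. Lemma 1 gives
$$G\ge N^{-C}\min(1,\alpha)^2. \tag{9}$$
In the region $\alpha\le N^{-4}$ it also gives
$$\max_i|z_i|^n\le\|Y\|\le CN^{7/2}\alpha. \tag{10}$$

*The density.* Work in this region, at a map with simple branch points, and vary $P$. Since $B'(z_i)=0$,
$$\dot v_i=z_iP^*(z_i)^{-2}(\mathcal R\dot P)(z_i),\qquad\mathcal R\dot P=(\dot PP^*-P\dot P^*)\bmod Q .$$
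The map $\mathcal R$ is real-linear on polynomials of degree less than $n$. Replacing $P$ by $P-Q$ in its second term shows that $\|\mathcal R-\mathrm{id}\|\le2\alpha+\|Y\|\le1/2$. Its determinant is therefore $e^{O(n)}$.

Evaluation at the $z_i$ has real determinant $|\Delta(z)|^2$. The normalizing factor of the ensemble is $n!/N^n=e^{O(n)}$. Hence the unweighted ensemble has density
$$e^{O(n)}\,|\Delta(z)|^2\prod_i|z_i|^2 \tag{11}$$
with respect to $dm^n(a)$ in this region. Maps with multiple branch points carry no mass.

*Upper bound.* Put $k=(3n+1)/2=\frac32N-1$. By Hadamard's inequality and (10), the density (11) is at most $e^{Cn\log n}\alpha^{n+1}$. The set $\{\alpha\le t\}$ has measure $c_nt^{2n}$ with $c_n\le1$. By (9), the region $\alpha\le N^{-4}$ contributes at most
$$e^{Cn\log n}\int_0^\infty t^{3n}e^{-\beta N^{-C}t^2}dt\le e^{Cn\log n}\beta^{-k}.$$
Its complement contributes at most $e^{-\beta N^{-C}}\le(kN^C/\beta)^k$, a bound of the same form.

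*Lower bound.* Put $\eta=\beta^{-1/2}N^{-5}$. Consider the set where
$$\eta/2\le|a_n|\le\eta,\qquad|a_j|\le\eta N^{-3}\quad(j<n).$$
It has measure at least $\eta^{2n}e^{-Cn\log n}$. On it $\alpha\le2\eta$, so $\beta G\le1$.

Expanding $U$ gives $U=Nz^n+a_n+O(\eta/N)$ wherever $|z|^n\le3\eta/N$. Let $\zeta_i$ be the roots of $Nz^n+a_n$, and let $s$ be their common modulus. On the circle $|z-\zeta_i|=s/n$ we have $|Nz^n+a_n|\ge(3-e)|a_n|$. By Rouché's theorem, each of these circles encloses one branch point $z_i$.

If $i$ and $j$ are at cyclic distance $d$, then $|\zeta_i-\zeta_j|\ge4sd/n$. Hence $|z_i-z_j|\ge(1-\frac1{2d})|\zeta_i-\zeta_j|$. Since $|\Delta(\zeta)|^2=n^ns^{n(n-1)}$, the density (11) is at least $\eta^{n+1}e^{-Cn\log n}$. Thus $Z_r\ge\beta^{-k}e^{-Cn\log n}$.

*The ring, for $\tau>0$.* By (4) and Lemma 1(b), $\alpha\le e^{-(1-o(1))L/2}$ with high probability. Then (10) gives $\max|z_i|\le r+o(1)$, which settles $\tau=\infty$.

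For finite $\tau$ we have $Z_r=r^{n^2}\beta^{-n}e^{o(n^2)}$. Fix $\delta>0$. By (11), the configurations satisfying this bound on $\alpha$ and $|\Delta|^2\le(re^{-\delta})^{n^2}$ have weight at most $(re^{-\delta})^{n^2}\beta^{-n}e^{o(n^2)}$. So $|\Delta|^{2/n^2}\ge r-o(1)$ with high probability.

By lower semicontinuity, any limit of $\mu_N$ along such configurations has logarithmic energy at most $\log(1/r)$. It is also supported in $r\overline{\mathbb D}$. It must therefore be the equilibrium measure of that disc, which is uniform on $|z|=r$.

*The ring, for $\tau=0$.* Here $Z_r=e^{-o(n^2)}$. Suppose that at least $\delta n$ branch points lie in $|z|\le R<1$. On $|z|\le(1+R)/2$, the derivative $B'$ is bounded independently of $N$. Dividing out its zeros by the Blaschke factors of that disc gives $|B'|\le e^{-cn}$ on $|z|\le R$ for large $n$, where $c=c(R,\delta)>0$.

As $B(0)=0$, at least $\delta n$ branch values then have modulus at most $e^{-cn}$. For independent uniform $v_i$, this has probability at most $2^ne^{-2c\delta n^2}=o(Z_r)$. Hence $\mu_N$ concentrates on $\mathbb T$. Finally, (4) and Lemma 1(a) give $p_j/n\to0$ for each fixed $j\geq1$, so the limit is uniform. Theorem 3 is proved. ∎

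## 5 Summary

For a round hypercolumn with retinotopic energy, the single wheel is the unique holomorphic ground state. At positive temperature, the assumption of Y holds on one surface and fails on the other. On the retina, all branch values approach one point for every $\beta\ge1$, with no tuning. On the cortex, at fixed $\beta$, the branch points spread over the whole hypercolumn in the cortical ensemble and along its rim in the retinal one. By passing to subsequences in Theorems 2 and 3, they collapse to the centre exactly when $\log\beta/\sqrt N\to\infty$ and $\log\beta/N\to\infty$, respectively.

We have not treated the wall energy, a non-constant collective-coordinate Jacobian, monodromy restrictions relative to fixed cuts, or non-holomorphic fluctuations. The shape of the hypercolumn also matters, since $z^N$ is tied to the disc. Locating the branch points for other shapes remains open, even in the ground state.

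## References

Ahlfors, L. and Beurling, A. (1950). Conformal invariants and function-theoretic null-sets. *Acta Math.* **83**, 101–129.

Ancona, M. (2019). Critical points of random branched coverings of the Riemann sphere. arXiv:1905.04043.

Aoyagi, M. and Watanabe, S. (2005). Resolution of singularities and the generalization error with Bayesian estimation for layered neural network. *IEICE Trans.* **J88-D-II**, 2112–2124.

Baranov, A. D., Dyutin, A. Yu., Kayumov, I. R. and Nasyrov, S. R. (2026). Sharp estimates of norms of finite Blaschke products in Bloch and Besov spaces. arXiv:2612.48823.

Chen, Q., Dirks, B. and Mustață, M. (2024). The minimal exponent of cones over smooth complete intersection projective varieties. Preprint.

Da Lio, F., Martinazzi, L. and Rivière, T. (2015). Blow-up analysis of a nonlocal Liouville-type equation. *Anal. PDE* **8**, 1757–1805.

Hansen, W. and Nadirashvili, N. (1994). Isoperimetric inequalities in potential theory. *Potential Anal.* **3**, 1–14.

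Heins, M. (1962). On a class of conformal metrics. *Nagoya Math. J.* **21**.

Hurwitz, A. (1891). Über Riemann'sche Flächen mit gegebenen Verzweigungspunkten. *Math. Ann.* **39**, 1–60.

Lando, S. K. and Zvonkin, A. K. (2004). *Graphs on Surfaces and Their Applications.* Springer.

Pólya, G. (1928). Beitrag zur Verallgemeinerung des Verzerrungssatzes auf mehrfach zusammenhängende Gebiete. *Sitzungsber. Preuss. Akad. Wiss.*

Totik, V. (1994). *Weighted Approximation with Varying Weight.* Lecture Notes in Math. 1569, Springer.

Yamagishi, K. (1996). Spontaneous symmetry breaking and the formation of columnar structures in the primary visual cortex II. arXiv:adap-org/9611002.

Zakeri, S. (1998). On critical points of proper holomorphic maps on the unit disk. *Bull. London Math. Soc.* **30**, 62–66.
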